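# Iterated Logarithmic Source Conditions and the Stability of Elliptic Continuation in Rough Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a solution of $\operatorname{div}(a\nabla u)=0$ in a bounded domain from its values on an interior open set. The matrix $a$ is symmetric, uniformly elliptic and Lipschitz. The complement of the domain is assumed to be thick in the sense of $(n-1)$-dimensional Hausdorff content, which holds for every bounded simply connected plane domain. For $K\ge2$ we prove that the $K$-times iterated logarithmic source condition is equivalent to a weighted $L^2$ bound, with an explicit weight depending only on the quasihyperbolic distance. We estimate the error of Tikhonov's method with the balancing principle from both sides for each individual solution. Under an a priori bound in $L^q$, $2<q<\infty$, we estimate the modulus of stability from both sides by a power of the volume outside quasihyperbolic balls of radius comparable to $\ln\ln(1/\delta)$. In particular, stability is logarithmic if and only if the domain satisfies the quasihyperbolic boundary condition, and every number $K\ge2$ of logarithms occurs as the exact order.

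**Keywords:** severely ill-posed problems, source conditions, Tikhonov method, balancing principle, unique continuation, quasihyperbolic distance.

**AMS Subject Classification:** 47A52; 35R25; 35B60; 65J20.

## 1 Statement of Problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain, and let $\omega$ be a nonempty open set with $\overline\omega\subset\Omega$. Put $L=-\operatorname{div}(a\nabla\,\cdot)$, where $a$ is a real symmetric, uniformly elliptic, Lipschitz matrix function on $\mathbb R^n$. Denote by $X^q$ the space of real solutions of $Lu=0$ in $\Omega$ that belong to $L^q(\Omega)$, and let $X=X^2$. The continuation problem is the equation

$$Au=y,\qquad A:X\to L^2(\omega),\quad Au=u|_\omega. \tag{1.1}$$

The operator $A$ is compact and injective, and $\|A\|\le1$. The available data $y_\delta$ and $A_h$ satisfy $\|y-y_\delta\|\le\delta$ and $\|A-A_h\|\le h$.

Throughout the paper we assume that, for some $\gamma>0$,

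$$\mathcal H^{n-1}_\infty\big(\overline B(z,r)\setminus\Omega\big)\ge\gamma r^{n-1},\qquad z\in\partial\Omega,\quad 0<r\le\operatorname{diam}\Omega. \tag{1.2}$$

Here $\mathcal H^{n-1}_\infty(F)$ is the infimum of $\sum r_j^{n-1}$ over coverings of $F$ by balls of radii $r_j$. Condition (1.2) holds under the exterior cone condition, for domains with Ahlfors regular boundary, and for all bounded simply connected plane domains.

Put $\ell_0(t)=\max\{1,t\}$ and $\ell_{j+1}(t)=\max\{1,\ln\ell_j(t)\}$, so that $\ell_K$ is the $K$-times iterated logarithm for large $t$. Severely ill-posed problems are usually studied on the source sets

$$M^K_{p,\rho}(A)=\big\{\ell_K\big((A^*A)^{-1}\big)^{-p}v:\ \|v\|\le\rho\big\},\qquad p,\rho>0 .$$

The truncation at $1$ replaces the customary normalization of $\|A\|$.

Regularization on these sets was developed for $K=1$ in [9, 13, 18] and for arbitrary $K$ in [3, 20]. Solodky and Myleiko [21] proved that Tikhonov's method with the balancing principle has accuracy $O(\ell_K(1/(\delta+h))^{-p})$ on $M^K_{p,\rho}(A)$. In these rate theorems the source condition is a hypothesis. For $K=1$ it has been translated into Sobolev or Besov smoothness for problems with special structure, such as the backward heat equation and gradiometry on a sphere [9, 10]. We know of no translation for $K\ge2$ in a continuation problem in general geometry. One would like to know which solutions satisfy the condition, and what determines $K$.

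A parallel question arises in the theory of conditional stability. Logarithmic stability is known in Lipschitz domains [1, 5], where nothing better is possible [11]. For a class of irregular domains, [1, Section 7] gives a log-log upper bound. These results do not say which domains are logarithmically stable, or how many logarithms a given domain requires.

In the present paper both questions are answered in terms of the quasihyperbolic distance. Fix $o\in\omega$ and put

$$d(x)=\operatorname{dist}(x,\mathbb R^n\setminus\Omega),\qquad k(x,x')=\inf_\Gamma\int_\Gamma\frac{ds}{d},\qquad k(x)=k(o,x),$$

where $\Gamma$ joins $x$ to $x'$ in $\Omega$. Let

$$T_u(t)=\|u\|_{L^2(\{k\ge t\})},\qquad \mu(t)=|\{k\ge t\}| .$$

Under (1.2) we prove the following.

- For $K\ge2$, the norm defining $M^K_{p,\rho}(A)$ is equivalent to $\|\ell_{K-2}(k)^pu\|_{L^2(\Omega)}$ (Theorem 2).
- The worst-case error of Tikhonov's method with the balancing principle, for a given $u$, lies between multiples of $T_u(C\ln\tau)$ and $T_u(c\ln\tau)$, up to $O(1/\tau)$. Here $\tau=\ln(1/(\delta+h))$ (Theorem 3).
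- On the unit ball of $X^q$, $2<q<\infty$, the modulus of stability lies between multiples of $\mu(C\ln\ln\frac1\delta)^{1/2-1/q}$ and $\mu(c\ln\ln\frac1\delta)^{1/2-1/q}$ (Theorem 4).

The upper error bounds come from the classical chain of three-ball inequalities. The main work is to show that this chain is sharp, up to constants in the distance, in every domain satisfying (1.2) and for every $L$. We do this by propagating smallness in the dual problem from the complement of $\Omega$ (Lemma 3).

## 2 The Quasihyperbolic Distance and Known Estimates

Positive constants $c,C,\varepsilon$ may depend on $\Omega,\omega,o,L$ and the exponents $p,q,s,K$, and may change from line to line. We write $\|\cdot\|_{s,G}$ for the norm of $L^s(G)$. We omit $G$ when $G=\Omega$, and $\|\cdot\|$ is an $L^2$ norm. Functions in $C_c^\infty(\Omega)$ are extended by zero.

By [6],

$$k(x,x')\ge\ln\Big(1+\frac{|x-x'|}{d(x)}\Big)\ge\ln\frac{d(x')}{d(x)}. \tag{2.1}$$

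Hence $d\ge d(o)e^{-k}$. Put $B_x=B(x,d(x)/8)$, and let $\frac12B_x$ be the concentric ball of half the radius. On $B_x$ we have $|k-k(x)|\le1/7$. Any subset of $\{k\le t\}$ can be covered by $Ce^{nt}$ balls $\frac12B_x$ centred in that subset. If $d(x)=d(o)e^{-t-1}$, then $B_x\subset\{k\ge t\}$, so

$$\mu(t)\ge ce^{-nt},\qquad t\ge0. \tag{2.2}$$

A Whitney partition of unity gives a smooth $\tilde k\ge0$ with $|\tilde k-k|\le1/7$ and $|\nabla^j\tilde k|\le Cd^{-j}$, $j=1,2$. Composing it with a fixed cutoff, we obtain smooth functions $0\le\chi_t\le1$ such that

$$\chi_t=0\ \text{ on }\{k\le t\},\qquad \chi_t=1\ \text{ on }\{k\ge t+3\},\qquad |\nabla^j\chi_t|\le Cd^{-j}.$$

Put $S_t=\{t\le k\le t+3\}$ and $[v]=|v|/d^2+|\nabla v|/d$. For smooth $\psi$,

$$|L(\psi v)-\psi Lv|\le C\big(d|\nabla\psi|+d^2|\nabla^2\psi|\big)[v]. \tag{2.3}$$

We use the $W^{2,s}$ theory of [7, Chapter 9], $1<s<\infty$. In particular,

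$$d(x)^2\|[v]\|_{s,\frac12B_x}\le C\big(\|v\|_{s,B_x}+d(x)^2\|Lv\|_{s,B_x}\big). \tag{2.4}$$

A locally integrable $u$ with $\int uLv=0$ for all $v\in C_c^\infty(\Omega)$ belongs to $W^{2,s}_{\rm loc}$ for all $s<\infty$ [22]. Thus $X^q$ is the annihilator of $LC_c^\infty(\Omega)$ in $L^q(\Omega)$.

By (1.2) and Frostman's lemma, each set $F=\overline B(z,r)\setminus\Omega$ in (1.2) carries a measure $\nu$ with $\nu(F)\ge cr^{n-1}$ and $\nu(B(x,\varrho))\le\varrho^{n-1}$ for all balls. Such a measure satisfies the trace inequality [14]

$$\int|\varphi|\,d\nu\le C\int|\nabla\varphi|\,dx \tag{2.5}$$

for compactly supported $\varphi\in W^{1,1}(\mathbb R^n)$ that are continuous near $F$.

Finally, we need the following case of a theorem of Logunov and Malinnikova [12, Theorem 5.1]. Let $O$ be a bounded domain, let $Q\subset O$ be compact, and let $F\subset Q$ satisfy $\mathcal H^{n-1}_\infty(F)\ge m>0$. Then every solution of $Lu=0$ in $O$ satisfies

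$$\sup_Q|\nabla u|\le C\big(\sup_F|\nabla u|\big)^\theta\big(\sup_O|\nabla u|\big)^{1-\theta}. \tag{2.6}$$

The constants $C$ and $\theta\in(0,1)$ depend only on $O,Q,m$ and the ellipticity and Lipschitz constants of $a$.

## 3 Auxiliary Statements

The first lemma combines pointwise Hardy inequalities (cf. [8]) with Agmon's device of exponential weights. For the role of Hardy's inequality in rough domains, see also [2].

**Lemma 1.** *Let $1<s<\infty$. There is $\varepsilon_0>0$ such that*

$$\|e^{g(k)}[v]\|_s\le C\|e^{g(k)}Lv\|_s$$

*for all $v\in C_c^\infty(\Omega)$ and all $g:\mathbb R\to\mathbb R$ with Lipschitz constant at most $\varepsilon_0$. For bounded $g$ the inequality extends to $v\in W^{2,s}_0(\Omega)$.*

*Proof.* Let $\varphi\in C_c^\infty(\Omega)$, $x\in\Omega$, $r=d(x)$ and $B=B(x,3r)$. Take $z\in\partial\Omega$ with $|x-z|=r$, and let $\varphi_B$ be the mean of $\varphi$ over $B$.

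The function $\varphi$ vanishes on $\overline B(z,r)\setminus\Omega$. Apply (2.5) to $\varphi-\varphi_B$ multiplied by a cutoff, and use Poincaré's inequality. This gives $|\varphi_B|\le Cr^{1-n}\int_B|\nabla\varphi|$. We also have $|\varphi(x)-\varphi_B|\le Cr\mathcal M(1_B|\nabla\varphi|)(x)$, where $\mathcal M$ is the maximal operator. Hence

$$|\varphi(x)|\le Cd(x)\,\mathcal M(1_B|\nabla\varphi|)(x).$$

We apply this to $\partial_jv$ and then to $v$. Since $d\le4r$ on $B$,

$$|\nabla v|\le Cd\,\mathcal M|\nabla^2v|,\qquad |v|\le Cd^2\,\mathcal M\mathcal M|\nabla^2v| .$$

The maximal theorem and the $W^{2,s}$ estimate in a ball containing $\Omega$ yield $\|[v]\|_s\le C\|Lv\|_s$.

For general $g$, let $\tilde g$ be its mollification at unit scale and put $\psi=e^{\tilde g(\tilde k)}$. Then $\psi$ is comparable to $e^{g(k)}$, and $|\nabla^j\psi|\le C\varepsilon_0\psi d^{-j}$. By the case already proved and (2.3),

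$$\|\psi[v]\|_s\le C\|[\psi v]\|_s\le C\|\psi Lv\|_s+C\varepsilon_0\|\psi[v]\|_s .$$

The last term is absorbed for small $\varepsilon_0$. The extension to $W_0^{2,s}(\Omega)$ follows by density. □

**Lemma 2.** *Let $1<s<\infty$, and fix bounded smooth domains $O'\Subset O$ with $\overline B(0,\frac12)\subset O'$. Let $z\in\partial\Omega$ and $0<r\le\operatorname{diam}\Omega$. Let $U',U$ be the images of $O',O$ under a similarity of ratio $r$ taking $0$ to $z$. Suppose that $v\in W^{2,s}(U)$ vanishes near $F=\overline B(z,r/2)\setminus\Omega$, and that*

$$r^2\|Lv\|_{s,U}\le H,\qquad \|v\|_{s,U}\le M,\qquad 0<H\le M.$$

*Then $\|v\|_{s,U'}\le CH^\theta M^{1-\theta}$, where $C$ and $\theta\in(0,1)$ do not depend on $z,r,v$.*

*Proof.* We rescale to $U=O$. The ellipticity and Lipschitz constants remain uniformly controlled. Solve $Lv_1=Lv$ in $O$ with zero Dirichlet data, so that $\|v_1\|_{W^{2,s}(O)}\le CH$. Then $v_2=v-v_1$ satisfies $Lv_2=0$. On a fixed domain $O''$ with $O'\Subset O''\Subset O$, it is of class $C^1$ and $|v_2|+|\nabla v_2|\le CM$.

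Near $F$ we have $v_1=-v_2$. Applying (2.5) to $v_1$ and its first derivatives, multiplied by a cutoff, we get

$$\int(|v_2|+|\nabla v_2|)\,d\nu\le CH .$$

By Chebyshev's inequality, $|v_2|+|\nabla v_2|\le CH$ on a set $F'\subset F$ with $\mathcal H^{n-1}_\infty(F')\ge\nu(F')\ge c$. Now (2.6) in $O''$ gives $|\nabla v_2|\le CH^\theta M^{1-\theta}$ on $O'$. Since $|v_2|\le CH$ at a point of $O'$, the same bound holds for $|v_2|$. It remains to add $v_1$. □

The next lemma is the central estimate. It resembles the two-constants theorem of complex analysis, with $e^{-ck}$ in place of harmonic measure.

**Lemma 3.** *Let $1<s<\infty$ and $\tau\ge2$. Suppose that $v\in C_c^\infty(\Omega)$, $\|Lv\|_{s,\Omega\setminus\omega}\le1$ and $\|Lv\|_{s,\omega}\le e^\tau$. Then*

$$m(x):=\ln\big(1+\|v\|_{s,B_x}\big)\le C\tau e^{-ck(x)}+C\ln\tau,\qquad x\in\Omega. \tag{3.1}$$

*Consequently, there is $C_0$ such that $t_\tau=C_0\ln\tau$ satisfies $\omega\subset\{k<t_\tau\}$ and*

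$$\|[v]\|_{s,S_{t_\tau}}\le\tau^C\big(\|Lv\|_{s,\Omega\setminus\omega}+e^{-\tau}\|Lv\|_{s,\omega}\big)\quad\text{for all }v\in W^{2,s}_0(\Omega). \tag{3.2}$$

*Proof.* Lemma 1 gives $\ln(1+\|v\|_s)\le C_1\tau$, and hence $m\le C_1\tau$. We use Lemma 2 with $O'=B(0,2)$ and $O=B(0,4)$, and keep the corresponding $\theta$ fixed.

*Step 1: points very close to the boundary.* Let $r_0=\operatorname{dist}(\omega,\partial\Omega)$, $z\in\partial\Omega$ and $f(\varrho)=\ln(1+\|v\|_{s,B(z,\varrho)})$. For $\varrho\le r_0$ the ball $B(z,\varrho)$ misses $\omega$, so Lemma 2 gives

$$f(\varrho/2)\le(1-\theta)f(\varrho)+C.$$

Hence $f(2^{-j}r_0)\le C_1(1-\theta)^j\tau+C$. Choose the least $j$ with $(1-\theta)^j\tau\le1$, and put $r_1=2^{-j-1}r_0$. Then $r_1\ge\tau^{-C}$, and

$$m(x)\le C_2\qquad\text{whenever }d(x)\le r_1. \tag{3.3}$$

*Step 2: a local inequality.* Fix $\eta\in(0,1/8)$. Given $x\in\Omega$, put $r=d(x)$ and take $z\in\partial\Omega$ with $|x-z|=r$. Let $W$ be the component of $B(z,4r)\cap\{d>\eta r\}$ containing $x$, and let

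$$W'=W\cap\{d\le4\eta r\}.$$

The set $W'$ is nonempty, because it meets the segment $[x,z]$.

The connected set $W$ is covered by $C\eta^{-n}$ balls of radius $\eta r/4$ centred in $W$. Each has quasihyperbolic diameter less than $1$. Thus $k(x,\cdot)\le N$ on $W$, where $N=C\eta^{-n}$. Also $d\le4r$ on $W$.

Put $k_0=1+\sup_\omega k$. We claim that, if $k(x)\ge k_0+N$, then

$$m(x)\le\theta\sup_{W'}m+(1-\theta)\sup_Wm+C_\eta. \tag{3.4}$$

It is essential that $\theta$ does not depend on $\eta$.

Mollifying the indicator of $\{d>3\eta r\}$, choose $0\le\zeta\le1$ with $\zeta=0$ on $\{d\le2\eta r\}$, $\zeta=1$ on $\{d\ge4\eta r\}$, and $|\nabla^j\zeta|\le C(\eta r)^{-j}$. The function $V=1_W\zeta v$ is smooth in $U=B(z,4r)$. It vanishes near the complement of $\Omega$ and equals $v$ on $B_x$. By (2.3),

$$|LV|\le1_W|Lv|+C1_{W'}[v].$$

All balls $B_{x'}$ with $x'\in W$ miss $\omega$. Each of $W$ and $W'$ is covered by a number of balls $\frac12B_{x'}$ bounded in terms of $\eta$, with centres in the respective set. Using (2.4), we obtain

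$$\|V\|_{s,U}\le C'_\eta\exp\big(\sup_Wm\big),\qquad r^2\|LV\|_{s,U}\le C'_\eta\exp\big(\sup_{W'}m\big).$$

Since $B_x\subset B(z,2r)$, Lemma 2 gives (3.4).

*Step 3: comparison with a barrier.* Choose $\lambda>0$, then $\eta$, and then $c>0$, so that

$$(1-\theta)4^\lambda\le1-\tfrac\theta2,\qquad (4\eta)^\lambda\le\tfrac14,$$

$$\theta\ln(4\eta)+(1-\theta)\ln4\le-1,\qquad e^{cN}\big(1-\tfrac\theta4\big)\le1 .$$

For $G=d^\lambda e^{-ck}$ and every $x\in\Omega$, these choices give

$$\theta\sup_{W'}G+(1-\theta)\sup_WG\le G(x),$$

$$\theta\sup_{W'}\ln d+(1-\theta)\sup_W\ln d\le\ln d(x)-1 .$$

Take $C_3$ such that $C_3G\ge C_1$ on $\{k\le k_0+N\}$. On $Q=\{d\ge\eta r_1\}$ define

$$b=C_3\tau G+(C_\eta+1)\ln\frac d{\eta r_1}+C_2 .$$

Suppose that $\Sigma=\sup_Q(m-b)$ is positive. It is finite, so we can choose $x\in Q$ with

$$m(x)-b(x)>\max\{0,\Sigma-1\}.$$

By (3.3), $d(x)>r_1$, and therefore $W\subset Q$. By the choice of $C_3$, $k(x)>k_0+N$. Thus (3.4) applies and gives

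$$m(x)\le\Sigma+\theta\sup_{W'}b+(1-\theta)\sup_Wb+C_\eta\le\Sigma+b(x)-1 .$$

This is a contradiction. Hence $m\le b$ on $Q$, which together with (3.3) proves (3.1).

Finally, choose $C_0$ with $cC_0\ge1$ and $C_0\ln2\ge k_0$. On $S_{t_\tau}$ we then have $m\le C\ln\tau$ and $d\ge\tau^{-C}$. This layer is covered by $\tau^C$ balls $\frac12B_x$ centred in it. Now (2.4), homogeneity and density give (3.2). □

**Lemma 4.** *There are $c,C,\varepsilon>0$ such that, for all sufficiently large $\tau$,*

$$\|u\|_{2,\{k<c\ln\tau\}}\le e^{-\sqrt\tau}\big(\|u\|+e^\tau\|Au\|\big),\qquad u\in X, \tag{3.5}$$

$$\|e^{\varepsilon k}A^*w\|\le\tau^C\big(\|A^*w\|+e^{-\tau}\|w\|\big),\qquad w\in L^2(\omega). \tag{3.6}$$

*Proof.* For (3.5), assume that $\|u\|\le1$ and $\|Au\|\le e^{-\tau}$. We use the three-ball inequality [1, Theorem 1.10]. Starting from a small ball in $\omega$, it gives $\|u\|_{2,B_o}\le Ce^{-c\tau}$.

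If $k(x,x')\le1/10$, then $B_{x'}\subset B(x,d(x)/2)$ by (2.1). The three-ball inequality then gives $\|u\|_{2,B_{x'}}\le C\|u\|_{2,B_x}^{\theta_1}$ with a fixed $\theta_1\in(0,1)$. Every point of $\{k<t\}$ is reached from $o$ in at most $10t+1$ such steps. Covering this set, we obtain

$$\|u\|_{2,\{k<t\}}\le Ce^{nt/2}\exp\big(-c\tau e^{-Ct}\big).$$

Taking for $t$ a sufficiently small multiple of $\ln\tau$ proves (3.5).

For (3.6), put $f=A^*w$ and assume that $\|f\|+e^{-\tau}\|w\|=1$. Extend $w$ by zero. Then $f-w$ is orthogonal to $X$. Since $L$ is bounded below on $W^{2,2}_0(\Omega)$, there is $v$ in that space with $Lv=f-w$.

Let $V=\chi_{t_\tau}v$. By (2.3) and (3.2),

$$LV=f+R,\qquad \operatorname{supp}R\subset\{k\le t_\tau+3\},\qquad\|R\|\le\tau^C .$$

For an integer $j\ge1$ put $\varphi=\varepsilon j\tanh(\tilde k/j)$. This function is bounded, and its first two derivatives are bounded by $C\varepsilon/d$ and $C\varepsilon/d^2$, uniformly in $j$. By Lemma 1, $e^{2\varphi}V\in W^{2,2}_0(\Omega)$, so $(f,L(e^{2\varphi}V))=0$. Using (2.3) and then Lemma 1, we find

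$$\begin{aligned}\|e^\varphi f\|^2&\le\|e^\varphi f\|\,\|e^\varphi R\|+C\varepsilon\|e^\varphi f\|\,\|e^\varphi[V]\|\\&\le\|e^\varphi f\|\,\|e^\varphi R\|+C\varepsilon\|e^\varphi f\|\big(\|e^\varphi f\|+\|e^\varphi R\|\big).\end{aligned}$$

For small fixed $\varepsilon$ it follows that $\|e^\varphi f\|\le C\|e^\varphi R\|\le\tau^C$. Letting $j\to\infty$ proves (3.6). □

Let $\sigma_l$ be the singular values of $A$, and let $u_l\in X$ be the corresponding orthonormal singular functions. Denote by $P_\tau$ the orthogonal projection onto the closed span of those $u_l$ for which $\sigma_l\le e^{-\tau}$. The following theorem compares this spectral cutoff with a cutoff in space.

**Theorem 1.** *For all sufficiently large $\tau$ and all $u\in X$,*

$$T_u(C\ln\tau)-\tau^{-1}\|u\|\le\|P_\tau u\|\le T_u(c\ln\tau)+2e^{-\sqrt\tau}\|u\| .$$

*Proof.* Put $f=P_\tau u$. Since $\|Af\|\le e^{-\tau}\|f\|$, inequality (3.5) gives

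$$\|f\|^2=(u,f)\le T_u(c\ln\tau)\|f\|+2e^{-\sqrt\tau}\|u\|\,\|f\| .$$

On the other hand, $u-f=A^*w$ with $\|w\|\le e^\tau\|u\|$. By (3.6),

$$T_u(t)\le\|f\|+T_{u-f}(t)\le\|f\|+2\tau^Ce^{-\varepsilon t}\|u\|.$$

Take for $t$ a sufficiently large multiple of $\ln\tau$. □

The last lemma constructs solutions that are almost invisible on $\omega$. It uses the classical duality between approximation and unique continuation; see [17] for a quantitative form of this duality.

**Lemma 5.** *Let $2<q<\infty$. There are $C_4,C,\varepsilon>0$ with the following property. Suppose that $\tau$ is sufficiently large, $t\ge C_4\ln\tau$, $u\in X^q$, and $J=\|u\|_{q,\{k\ge t\}}$. Then there is $\tilde u\in X^q$ such that*

$$\|\tilde u\|_q\le CJ,\qquad\|A\tilde u\|\le e^{-\tau}J,$$

$$\|\tilde u-u\|_{q,\{k\ge t+b\}}\le C\big(e^{-\varepsilon b}+e^{-\varepsilon t/2}\big)J\qquad\text{for all }b\ge3 .$$

*Proof.* Let $1/s+1/q=1$. For $f\in X^q$, $v\in C_c^\infty(\Omega)$ and any level $t'$, we have $\int fL(\chi_{t'}v)=0$. Hence, by (2.3),

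$$\Big|\int\chi_{t'}f\,Lv\Big|\le C\|f\|_{q,S_{t'}}\|[v]\|_{s,S_{t'}} .$$

Suppose that a bounded positive weight $\Theta$ satisfies $\|[v]\|_{s,S_{t'}}\le\|\Theta Lv\|_s$ for all such $v$. The Hahn–Banach theorem then gives a function $\xi$ with

$$\chi_{t'}f-\xi\in X^q,\qquad\|\xi/\Theta\|_q\le C\|f\|_{q,S_{t'}}. \tag{3.7}$$

We apply (3.7) twice. First take $f=u$, $t'=t$ and $\Theta=Ce^{-\varepsilon|k-t|}$, which is allowed by Lemma 1. We get

$$f_1=\chi_tu-\xi_1\in X^q,\qquad \|e^{\varepsilon|k-t|}\xi_1\|_q\le CJ.$$

If $C_4$ is large, then $f_1=-\xi_1$ on $\{k\le t_\tau+3\}$. Its $L^q$ norm on this set is at most $\tau^Ce^{-\varepsilon t}J$.

Next take $f=f_1$ and $t'=t_\tau$, with $\Theta=\tau^C$ on $\Omega\setminus\omega$ and $\Theta=\tau^Ce^{-\tau}$ on $\omega$. This is allowed by (3.2). We get $\tilde u=\chi_{t_\tau}f_1-\xi_2\in X^q$. Since $\tilde u=-\xi_2$ on $\omega$,

$$\|\tilde u-f_1\|_q\le\tau^Ce^{-\varepsilon t}J,\qquad \|A\tilde u\|\le e^{-\tau}\tau^Ce^{-\varepsilon t}J .$$

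The constants here do not depend on $C_4$, so we may enlarge $C_4$ to ensure $\tau^Ce^{-\varepsilon t}\le e^{-\varepsilon t/2}$. All three assertions follow, because $f_1-u=-\xi_1$ on $\{k\ge t+3\}$. □

## 4 The Balancing Principle

Let $u\in X$ solve (1.1), with $\|u\|\le\rho$ for a known $\rho$. The Tikhonov approximations are

$$u^{h,\delta}_\alpha=(\alpha I+A_h^*A_h)^{-1}A_h^*y_\delta .$$

The operator $A_h:X\to L^2(\omega)$ may have finite rank, in which case $h$ includes the discretization error. The computation in [21, proof of Lemma 2 and (3.12)] gives

$$\|u-u^{h,\delta}_\alpha\|\le\Phi(\alpha)+\Psi(\alpha),$$

where

$$\Phi(\alpha)=\|\alpha(\alpha I+A^*A)^{-1}u\|,\qquad\Psi(\alpha)=\frac{\delta+2h\rho}{2\sqrt\alpha}.$$

The function $\Phi$ is nondecreasing, and $\Psi$ is decreasing.

Consider the grid of numbers $\alpha_i=4^i(\delta+h)^2\le1$, $i\ge0$. Following [16, 21], let $\alpha_+$ be the largest $\alpha_i$ such that

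$$\|u^{h,\delta}_{\alpha_i}-u^{h,\delta}_{\alpha_j}\|\le4\Psi(\alpha_j)\qquad\text{for all }j\le i .$$

The standard argument gives

$$\|u-u^{h,\delta}_{\alpha_+}\|\le12\min_i\max\{\Phi(\alpha_i),\Psi(\alpha_i)\}. \tag{4.1}$$

Indeed, let $\alpha_*$ be the largest grid point with $\Phi\le\Psi$, or $\alpha_0$ if there is none. The triangle inequality shows that $\alpha_*\le\alpha_+$, and then that the error is at most $6\max\{\Phi(\alpha_*),\Psi(\alpha_*)\}$. If there is no grid point with $\Phi\le\Psi$, then (4.1) follows from the monotonicity of $\Phi$. Otherwise $\Psi(\alpha_*)\le\Psi(\alpha_i)$ for $\alpha_i\le\alpha_*$, while $\Psi(\alpha_*)=2\Psi(4\alpha_*)\le2\Phi(\alpha_i)$ for $\alpha_i>\alpha_*$.

## 5 The Main Results

The assumptions of Section 1, including (1.2), remain in force.

**Theorem 2.** *Let $K\ge2$ and $p>0$. For every $u\in X$,*

$$c\,\|\ell_{K-2}(k)^pu\|\le\big\|\ell_K\big((A^*A)^{-1}\big)^pu\big\|\le C\,\|\ell_{K-2}(k)^pu\| ,$$

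*where infinite values are allowed. For $K=1$, a function $u\in X$ belongs to $M^1_{p,\rho}(A)$ for some $p,\rho>0$ if and only if $e^{\varepsilon k}u\in L^2(\Omega)$ for some $\varepsilon>0$.*

*Proof.* After enlarging the constants to cover bounded $t$, Theorem 1 gives

$$T_u(Ct)-Ce^{-t}\|u\|\le\|P_{e^t}u\|\le T_u(ct)+Ce^{-t}\|u\|,\qquad t\ge0. \tag{5.1}$$

The function $\psi=\ell_{K-2}^{2p}$ is continuous and nondecreasing, with $\psi(0)=1$ and $\psi(2t)\le C\psi(t)$. In particular, $\int_0^\infty e^{-2t}d\psi(t)<\infty$.

Put $t_l=\ln\max\{1,\ln(1/\sigma_l)\}$. Then $\ell_K(\sigma_l^{-2})^{2p}$ is comparable to $\psi(t_l)$. By Tonelli's theorem,

$$\sum_l\psi(t_l)(u,u_l)^2=\|u\|^2+\int_0^\infty\|P_{e^t}u\|^2\,d\psi(t),$$

$$\int_\Omega\psi(k/\lambda)\,u^2\,dx=\|u\|^2+\int_0^\infty T_u(\lambda t)^2\,d\psi(t),\qquad\lambda>0 .$$

For fixed $\lambda$, the functions $\psi(k/\lambda)$ and $\psi(k)$ are comparable. The first assertion therefore follows from (5.1).

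Membership in some $M^1_{p,\rho}(A)$ is equivalent to power decay of $\|P_\tau u\|$ as $\tau\to\infty$. By (5.1), this is equivalent to exponential decay of $T_u$. The latter means that $e^{\varepsilon k}u\in L^2(\Omega)$ for some $\varepsilon>0$. □

**Theorem 3.** *Let $u\in X$, $\|u\|\le\rho$, and let $\tau=\ln(1/(\delta+h))$ be sufficiently large.*

*(a) For all admissible data,*

$$\|u-u^{h,\delta}_{\alpha_+}\|\le12\,T_u(c\ln\tau)+C(1+\rho)e^{-\sqrt\tau/2}.$$

*(b) For the admissible data $A_h=A$, $y_\delta=Au$, and every $\alpha\ge(\delta+h)^2$,*

$$\|u-u^{h,\delta}_\alpha\|\ge\tfrac12T_u(C\ln\tau)-\rho/\tau .$$

*Consequently, for $K\ge2$ and $p>0$, the error at $\alpha_+$ is $O(\ell_K(1/(\delta+h))^{-p})$, uniformly over admissible data, if and only if $T_u(t)=O(\ell_{K-2}(t)^{-p})$ as $t\to\infty$.*

*Proof.* Choose a grid point $\alpha_i\in[e^{-\tau},4e^{-\tau})$. Then

$$\Psi(\alpha_i)\le(1+\rho)e^{-\tau/2},\qquad\Phi(\alpha_i)\le\|P_{\tau/4}u\|+4\rho e^{-\tau/2}.$$

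Now (4.1) and Theorem 1 give (a).

In case (b) the error equals $\Phi(\alpha)$. Since $\alpha\ge e^{-2\tau}$, we have $\Phi(\alpha)\ge\frac12\|P_\tau u\|$, and Theorem 1 applies again.

The last assertion follows because $\ell_{K-2}$ is doubling and both remainders are $o(\ell_{K-2}(\ln\tau)^{-p})$. □

We now pass from Tikhonov's method to arbitrary methods. Define the modulus of stability

$$\mathcal E_q(\delta)=\sup\big\{\|u\|:\ u\in X^q,\ \|u\|_q\le1,\ \|Au\|\le\delta\big\}.$$

The datum $y_\delta=0$ is admissible for both $u$ and $-u$ in this set. Hence every recovery method has worst-case error at least $\mathcal E_q(\delta)$ on the unit ball of $X^q$.

**Theorem 4.** *Let $2<q<\infty$ and $\kappa=\frac12-\frac1q$. For all sufficiently small $\delta$,*

$$c\,\mu\Big(C\ln\ln\frac1\delta\Big)^{\kappa}\le\mathcal E_q(\delta)\le C\,\mu\Big(c\ln\ln\frac1\delta\Big)^{\kappa}.$$

*If $h\le\delta$ and $\rho=|\Omega|^\kappa$, the error of $u^{h,\delta}_{\alpha_+}$ on the unit ball of $X^q$ obeys an upper bound of the same form.*

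*Proof.* Put $\tau=\ln(1/\delta)$. If $\|u\|_q\le1$, then $T_u(t)\le\mu(t)^\kappa$ by Hölder's inequality. The upper bounds follow from (3.5) and Theorem 3(a), since the remainders are absorbed by (2.2).

For the lower bound, put $t=C_4\ln\tau$. Every nonzero function $\tilde u$ supplied by Lemma 5 satisfies

$$\mathcal E_q(\delta)\ge c\,\|\tilde u\|/J. \tag{5.2}$$

With the constants of that lemma, fix $b\ge3$ such that $Ce^{-\varepsilon b}\le1/8$. Assume that $\tau$ is so large that $Ce^{-\varepsilon t/2}\le1/8$. Put $R=1+2nb/\ln2$. We show that $\mathcal E_q(\delta)\ge c\mu(Rt)^\kappa$ by considering two cases.

*Case 1: $\mu(t'+b)\ge\frac12\mu(t')$ for some $t'\in[t,Rt]$.* Apply Lemma 5 to $u\equiv1$ at level $t'$, so that $J=\mu(t')^{1/q}$. On $G=\{k\ge t'+b\}$ we have

$$\|\tilde u-1\|_{q,G}\le\tfrac14J\le\tfrac12|G|^{1/q}.$$

Hölder's inequality gives $\|\tilde u\|_{2,G}\ge\frac12|G|^{1/2}$. By (5.2),

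$$\mathcal E_q(\delta)\ge c\mu(t')^\kappa\ge c\mu(Rt)^\kappa .$$

*Case 2: there is no such $t'$.* Then $\mu(Rt)\le2|\Omega|e^{-2nt}$, so it suffices to prove $\mathcal E_q(\delta)\ge ce^{-2n\kappa t}$.

Choose $x$ with $r:=d(x)=d(o)e^{-2t}$, and $z\in\partial\Omega$ with $|x-z|=r$. Let $1/s+1/q=1$ and $\varphi=|B_x|^{-1/s}1_{B_x}$. We claim that

$$\inf\big\{\|\varphi-Lv\|_s:\ v\in C_c^\infty(\Omega)\big\}\ge c_1>0, \tag{5.3}$$

with $c_1$ independent of $x$.

Suppose that $\|\varphi-Lv\|_s\le\beta$, where $0<\beta\le1$. Then $\|Lv\|_s\le2$, and Lemma 1 gives $\|v\|_{s,B(z,4r)}\le Cr^2$. Apply Lemma 2 to

$$U=B(z,4r)\setminus\overline B(x,r/8),\qquad U'=B(z,2r)\setminus\overline B(x,r/4).$$

Since $\varphi=0$ in $U$, we get $\|v\|_{s,U'}\le Cr^2\beta^\theta$.

Take $\psi\in C_c^\infty(B(x,3r/4))$ with $0\le\psi\le1$, $\psi=1$ on $B(x,r/2)$ and $|L\psi|\le Cr^{-2}$. The function $L\psi$ is supported in $U'$. Therefore

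$$|B_x|^{1/q}=\int\varphi\psi=\int(\varphi-Lv)\psi+\int vL\psi\le Cr^{n/q}(\beta+\beta^\theta),$$

which proves (5.3).

By duality there is $u\in X^q$ with $\|u\|_q\le1$ and $\int\varphi u\ge c_1$. Apply Lemma 5 to $u$ at level $t$. By (2.1), $B_x\subset\{k\ge2t-1\}$, so

$$\|\tilde u-u\|_{q,B_x}\le Ce^{-\varepsilon t/2}\le c_1/2$$

for large $\tau$. Thus $\int\varphi\tilde u\ge c_1/2$, and

$$\|\tilde u\|\ge\frac{c_1}{2\|\varphi\|}=cr^{n\kappa}.$$

Since $J\le1$, inequality (5.2) completes the proof. □

**Corollary 1.** *Let $2<q<\infty$. The following conditions are equivalent.*

1. *$\mathcal E_q(\delta)=O(\ln^{-p}(1/\delta))$ for some $p>0$.*
2. *The solution $u\equiv1$ belongs to $M^1_{p,\rho}(A)$ for some $p,\rho>0$.*
3. *$\Omega$ satisfies the quasihyperbolic boundary condition: $k\le C\ln(1/d)+C'$ in $\Omega$ for some constants $C,C'$.*

*For a bounded simply connected plane domain, these conditions hold if and only if the Riemann map from the unit disc onto $\Omega$ is uniformly Hölder continuous.*

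*Proof.* By Theorems 4 and 2, each of the first two conditions is equivalent to $\int_\Omega e^{\varepsilon k}dx<\infty$ for some $\varepsilon>0$. Smith and Stegenga [19] proved that this integrability is equivalent to the third condition. The characterization of the third condition by the Riemann map is due to Becker and Pommerenke [4]. □

If $\mu(2t)\ge c\mu(t)$ for all $t$, the two bounds in Theorem 4 have the same order. In that case Tikhonov's method with the balancing principle is order-optimal on the unit ball of $X^q$ for $h\le\delta$. Both examples below are of this kind, and in both $L$ is arbitrary within our class.

**Example 1.** Let $\beta>1$ and

$$\Omega=\{(x_1,x')\in\mathbb R\times\mathbb R^{n-1}:\ 0<x_1<1,\ |x'|<x_1^\beta\}.$$

This cusp satisfies the exterior cone condition. We have

$$1+k(x)\asymp x_1^{1-\beta}+\ln(1/d(x)).$$

The lower bound follows from $d\le x_1^\beta$ and (2.1). For the upper bound, follow the axis and then a transversal segment; near the base, use that the boundary is Lipschitz.

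Since $|\{x\in\Omega:d<r\}|\le Cr$, we get $\mu(t)\asymp t^{-\lambda}$ for large $t$, where $\lambda=(1+\beta(n-1))/(\beta-1)$. Hence

$$\mathcal E_q(\delta)\asymp\Big(\ln\ln\frac1\delta\Big)^{-\lambda(1/2-1/q)} .$$

Moreover, the norm defining $M^2_{p,\rho}(A)$ is equivalent to $\|(x_1^{1-\beta}+\ln(1/d))^pu\|$.

**Example 2.** Let $K\ge3$ and $p>0$. Place squares $Q_j$ of side $2^{-j}$ in a row, centred on a line in the plane. Join $Q_{j-1}$ to $Q_j$ by a central corridor of length $2^{-j}$ and width $2^{-j}/t_j$. Choose $t_j\ge2$ so that $t_{j+1}\ge2t_j$ and $\ell_{K-2}(t_j)=2^{j/p}$ for all large $j$. The resulting domain is bounded and simply connected.

Crossing the $j$th corridor takes quasihyperbolic length comparable to $t_j$. Thus $k\ge ct_j$ on $Q_j$ for large $j$. On $Q_j$ and the corridor leading to it, $k\le Ct_j+C\ln(1/d)$. The boundary has finite length, so $|\{x\in\Omega:d<r\}|\le Cr$. For $t_j\le t<t_{j+1}$ it follows that

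$$\mu(t)\asymp4^{-j}\asymp\ell_{K-2}(t)^{-2p}.$$

Therefore

$$\mathcal E_q(\delta)\asymp\ell_K(1/\delta)^{-p(1-2/q)} .$$

By Theorem 3, the worst-case error of $u^{h,\delta}_{\alpha_+}$ for the constant solution $u\equiv1$ is of exact order $\ell_K(1/(\delta+h))^{-p}$.

*Remark 1.* The rate in Example 2 is the one obtained in [21] under an assumed source condition. Here it is forced by the shape of the domain, even for a constant solution. Abstract converse theorems, such as those of [10, 15], express rates through the decay of $\|P_\tau u\|$. Theorem 1 replaces this spectral quantity by one that can be computed from $u$ and $\Omega$ alone.

*Remark 2.* The lower bound of [11] for elliptic continuation is logarithmic. Theorem 4 shows that the log-log type of estimate in [1] is unavoidable for an $L^q$ a priori bound, already in a Hölder cusp. Our statements concern interior data and $2<q<\infty$; we do not claim matching lower bounds for a priori bounds in $H^1$ or $L^\infty$. For $K=1$, Theorem 2 describes only the union of the source sets over all orders $p$. Likewise, Corollary 1 does not determine the best power of the logarithm.

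*Remark 3.* Some thickness assumption is necessary. Let $L=-\Delta$ and $n\ge4$. From a ball, remove finite nets lying on a sequence of concentric spheres that approach its boundary. Isolated points are removable for square integrable harmonic functions, so $X^q$ and $\mathcal E_q$ do not change. If the nets are fine enough, however, $\mu$ decays more slowly than any exponential. The lower bound of Theorem 4 then fails.
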